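\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\RR}{\mathbf R}
\newcommand{\LL}{\mathbf L}
\newcommand{\KK}{\mathbf K}
\newcommand{\DD}{\mathbf D}
\newcommand{\SI}{\mathbf S}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{High-Rank Solutions of the Convex Models for\\ Tensor Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Ma and Zhang proposed two convex models for the leading principal component of a super-symmetric tensor of order $2d$ and dimension $n$, and obtained rank-one solutions on nearly all of their random instances. This behavior is known to end when $n$ is large. We ask what the rank becomes, and prove that it has the largest possible order. With probability $1-e^{-\Omega(n^d)}$, every optimal solution of the semidefinite relaxation has rank $\Theta(n^d)$, and so does every feasible point that attains a fixed fraction of the optimal value. For Gaussian tensors with $d$ even, the optimal solutions of the nuclear norm penalty model also have rank $\Theta(n^d)$, whatever the penalty parameter. Both results rest on a deterministic fact: positive semidefinite matrices of bounded trace that equal their partial transpose can be described with polynomially fewer bits than general ones. We also find the order of the exponent in the probability of a rank-one solution, and treat the bi-quadratic model.
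\end{abstract}

\section{Introduction}

The leading principal component of a super-symmetric tensor $\mathcal F$ of order $2d$ and dimension $n$ is a solution of
\begin{equation}\label{pca}
\max\ \mathcal F(x,\ldots,x)\quad\text{s.t.}\quad \|x\|=1 .
\end{equation}
Throughout, $d\ge2$ is fixed and $N=n^d$. The square matricization of $\mathcal F$ is the $N\times N$ matrix $F$ whose rows correspond to the first $d$ indices and whose columns correspond to the last $d$. Let $\LL$ be the space of square matricizations of super-symmetric tensors. Jiang, Ma and Zhang \cite{JMZ} proved that a matrix in $\LL$ has rank one exactly when its tensor does. This led them to the semidefinite programming (SDP) relaxation
\begin{equation}\label{sdr}
\max\ \tr(FX)\quad\text{s.t.}\quad \tr(X)=1,\ X\in\LL,\ X\succeq0,
\end{equation}
and to the nuclear norm penalty problem
\begin{equation}\label{nnp}
\max\ \tr(FX)-\rho\|X\|_*\quad\text{s.t.}\quad \tr(X)=1,\ X\in\LL .
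\end{equation}
A rank-one solution of either model solves \eqref{pca}. On symmetrized Gaussian tensors with $d=2$ and $n\le20$, every solution they report has rank one. Nie and Wang \cite{NW} made similar observations.

Later work showed that this is a feature of small dimensions. For a random tensor the value of \eqref{pca} is $O(\sqrt n)$, whereas the value of \eqref{sdr} grows like $\sqrt N$; see Hopkins, Shi and Steurer \cite{HSS} and Bhattiprolu, Guruswami and Lee \cite{BGL}. So the solution eventually has rank greater than one. These results exhibit one good feasible point, and leave the following question open.
\begin{center}
\emph{When the solution for a random tensor is not rank-one, how large is its rank?}
\end{center}
The closest lower bound we know is Blekherman's \cite{B}: an extreme point of the feasible region of \eqref{sdr} has rank one or at least $\max\{6,3d-2\}$. The optimal rank of a random SDP over correlation matrices was recently determined by Esfandiari and Hajiaghayi \cite{EH}. That problem has $N$ linear constraints, while \eqref{sdr} has $\Theta(N^2)$.

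We show that the rank is at least a constant multiple of $N$. This is proved for \eqref{sdr} in Theorem~\ref{thm:sdr} and, when $d$ is even, for \eqref{nnp} in Theorem~\ref{thm:nnp}. Moreover, a feasible point of \eqref{sdr} of rank $k$ attains at most a fraction $O((k/N)^{1/18})$ of the optimal value. Thus no factorization $X=VV^\T$ with $o(N)$ columns approximates the relaxation within a constant factor.

Counting the parameters of low-rank matrices cannot give such a result, since without the constraint $X\in\LL$ a rank-one matrix already has value of order $\sqrt N$. We need to show that symmetry and low rank together leave far fewer parameters. A low-rank matrix is determined by a small sketch of its columns, as in skeleton and randomized approximation \cite{GTZ,TYUC}. Our observation is that, by symmetry, this sketch is a rearrangement of another compression of the same matrix, and so it is determined by a still smaller sketch. This is similar in spirit to the flat extension theorem of Curto and Fialkow \cite{CF}, but we need a statement that is stable and assumes no exact rank.

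We now fix the notation. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $X\bullet Y=\tr(X^\T Y)$, and $X=X_+-X_-$ for the splitting of a symmetric matrix into its positive and negative parts. The subspace of $\RR^N$ spanned by the vectors $x^{\otimes d}$ is $\SI$, and $I_\SI$ is the orthogonal projection onto it. Every matrix in $\LL$ has its range in $\SI$. For a set $\mathbf A$ of matrices, $H(\mathbf A,\varepsilon)$ is the logarithm of the least number of Frobenius balls of radius $\varepsilon$ that cover $\mathbf A$. The centers may be taken in $\mathbf A$ if $\mathbf A$ is closed and convex, and in general after doubling $\varepsilon$. The \emph{volume bound} says that an $\varepsilon$-separated subset of a ball of radius $R$ in an $m$-dimensional normed space has at most $(1+2R/\varepsilon)^m$ points.

\begin{definition}\label{def:random}
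A \emph{random instance} is the symmetrization $\mathcal F$ of a tensor $\mathcal T$ with i.i.d.\ entries $\xi$ such that $\E\xi=0$, $\E\xi^2=1$ and $\E e^{s\xi}\le e^{K^2s^2/2}$ for all $s$. It is \emph{Gaussian} if $\xi$ is standard normal.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section~\ref{sec:cover}. Afterwards they may depend on $d$ and $K$, and $n$ is assumed to be sufficiently large.

\section{Covering Numbers Under Partial Symmetry}\label{sec:cover}

Only a small part of the symmetry is needed. Let $N=ab$, where $a=N^\alpha$ and $1/3\le\alpha\le2/3$, and identify $\RR^N$ with $\RR^a\otimes\RR^b$. The partial traces over the first and second factors are denoted by $\tr_1$ and $\tr_2$.

\begin{definition}
As in \cite{JMZ}, a matrix $X$ is \emph{partial-symmetric} if $X_{ij,k\ell}=X_{kj,i\ell}=X_{i\ell,kj}$ for all indices. Let $\KK$ be the set of partial-symmetric $X\succeq0$ with $\tr(X)\le1$. For $1\le t\le N$, let $\DD_t$ be the set of partial-symmetric matrices of the form $Y_1-Y_2$, where $Y_1,Y_2\succeq0$ and $W=Y_1+Y_2$ satisfies
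\[
\tr(W)\le1,\qquad \|\tr_2W\|\le t^{-\alpha},\qquad \|\tr_1W\|\le t^{-(1-\alpha)} .
\]
\end{definition}

With $a=n^{\lfloor d/2\rfloor}$, every matrix in $\LL$ is partial-symmetric, so $\KK$ contains the feasible region of \eqref{sdr}. The sets $\DD_t$ are compact, convex and symmetric about the origin, and they decrease with $t$. We begin with a standard construction of nets.

\begin{lemma}\label{lem:net}
Let $0<k\le r$. There is a set $\mathcal N$ of $m\times m$ matrices of rank at most $k$, with $\log|\mathcal N|\le Ckm\log(2r/k)$, such that every $Z$ with $\rank(Z)\le k$ and $\|Z\|_*\le1$ is within $1/r$ of $\mathcal N$ in operator norm, and hence within $\sqrt{2/r}$ in Frobenius norm.
\end{lemma}

\begin{proof}
For $j\ge0$, collect the terms of the singular value decomposition of $Z$ whose index lies in $(2^{-j-1}k,2^{-j}k]$. There are $k_j\le2^{-j}k$ such indices. The sum of these terms is a product $UV^\T$, where $U,V$ are $m\times k_j$, $\|U\|\le1$ and $\|V\|\le2^{j+1}/k$. By the volume bound in operator norm, at most $(C4^jr/k)^{2mk_j}$ products of this shape approximate all of them within $2^{-j-1}/r$. Sum the approximations over $j$.
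\end{proof}

If $\|Z\|_*\le1$, the singular values of $Z$ of index above $r$ are at most $1/r$, and their squares sum to at most $1/r$. Taking $k=r$ and rescaling $r$, we obtain
\begin{equation}\label{ball}
H\big(\{Z\in\RR^{m\times m}:\|Z\|_*\le1\},\,r^{-1/2}\big)\le Crm .
\end{equation}
This is the correct order for the nuclear norm ball \cite{HPV}. Our aim is to improve it for $\KK$. The next lemma reduces the partial traces by removing a small subspace.

\begin{lemma}\label{lem:proj}
For $1\le t\le N$ there is a family $\mathcal P_t$ of orthogonal projections $\Pi$ on $\RR^N$, with
\[
\log|\mathcal P_t|\le C(t^\alpha a+t^{1-\alpha}b),\qquad \rank(I-\Pi)\le2(t^\alpha b+t^{1-\alpha}a),
\]
such that every partial-symmetric $X$ with $\|X\|_*\le1$ has $\Pi X\Pi\in\DD_t$ for some $\Pi\in\mathcal P_t$.
\end{lemma}

\begin{proof}
Let $M=\tr_2(X_++X_-)$ and $h=t^\alpha$. Apply Lemma~\ref{lem:net} with $k=r=2h$ to the leading $\lfloor2h\rfloor$ spectral terms of $M$. This gives a matrix $M'$, from a fixed list of size $e^{Cha}$, with $\rank(M')\le2h$ and $\|M-M'\|\le1/h$. The projection $\Pi_1$ onto $\ker M'$ satisfies $\|\Pi_1M\Pi_1\|\le1/h$. Define $\Pi_2$ in the same way from $\tr_1(X_++X_-)$ and $h=t^{1-\alpha}$, and let $\Pi=\Pi_1\otimes\Pi_2$. Then $\Pi X\Pi$ is partial-symmetric. It equals $\Pi X_+\Pi-\Pi X_-\Pi$, and $\tr_2(\Pi(X_++X_-)\Pi)\preceq\Pi_1M\Pi_1$. The other partial trace is bounded likewise.
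\end{proof}

To cover $\DD_t$ we use random compressions. Fix $\eta\in(0,1)$ and put $p=\lceil t^\alpha/\eta^2\rceil$ and $q=\lceil t^{1-\alpha}/\eta^2\rceil$. A \emph{sketch} is a matrix $L=A\otimes B$ with independent factors, where $A$ is either $I_a$ or a $p\times a$ matrix with i.i.d.\ normal entries of mean zero and variance $1/p$, and $B$ is either $I_b$ or a $q\times b$ matrix with i.i.d.\ normal entries of mean zero and variance $1/q$. Since $\E L^\T L=I$, we have
\begin{equation}\label{iso}
\E\|LZ\|_F^2=\E\|Z\|_F^2\quad\text{whenever $Z$ is independent of $L$.}
\end{equation}

\begin{lemma}\label{lem:sketch}
Let $Y\in\DD_t$ with $\|Y\|_F\le t^{-1/2}$, and let $L,D$ be sketches. There is a matrix $R$, depending only on $(Y,L,D)$, such that $\|R\|\le1$ and
\[
\E\|(L-RD)Y\|_F^2\le100\,\eta/t .
\]
\end{lemma}

\begin{proof}
Take $Y_1,Y_2,W$ from the definition of $\DD_t$, and let $Q$ be the spectral projection of $W$ for the eigenvalues above $\eta/t$. Then $Q\preceq(t/\eta)W$, and
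\begin{equation}\label{tail}
\|(I-Q)Y\|_F\le\sum_{i=1}^2\|(I-Q)Y_i^{1/2}\|\,\|Y_i^{1/2}\|_F\le2\sqrt{\eta/t}.
\end{equation}

Write $L=A\otimes B$, $Z_A=A^\T A-I$ and $Z_B=B^\T B-I$. If $A$ is Gaussian, then $Z_A$ has mean zero and the same covariance as $(G+G^\T)/\sqrt{2p}$, where $G$ has i.i.d.\ standard normal entries. For $M\succeq0$ we have $(U+V)M(U+V)^\T\preceq2UMU^\T+2VMV^\T$ and $\E(G\otimes I)M(G\otimes I)^\T=I\otimes\tr_1M$. Hence
\[
\E\,(Z_A\otimes I)M(Z_A\otimes I)\preceq\frac2p\,I\otimes\tr_1M .
\]
This holds trivially if $A=I_a$, and the analogous bound holds for $Z_B$. Now $L^\T L-I=Z_A\otimes I+I\otimes Z_B+Z_A\otimes Z_B$, and the three terms are uncorrelated. Therefore
\begin{equation}\label{var}
\big\|\E\,(L^\T L-I)Q(L^\T L-I)\big\|\le\frac{2\|\tr_1Q\|}{p}+\frac{2\|\tr_2Q\|}{q}+\frac{4\tr(Q)}{pq}\le8\eta .
\end{equation}
The same is true for $D$.

Take polar decompositions $LQ=U_LS_L$ and $DQ=U_DS_D$, where $U_L,U_D$ are partial isometries, and let $R=U_LU_D^\T$. Then $(L-RD)Q=U_L(S_L-S_D)$. Since $|s-1|\le|s^2-1|$ for $s\ge0$,
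\[
\|(S_L-Q)Y\|_F\le\|(S_L^2-Q)Y\|_F=\|Q(L^\T L-I)QY\|_F .
\]
It follows that $\|(L-RD)Y\|_F$ is at most
\[
\|L(I-Q)Y\|_F+\|D(I-Q)Y\|_F+\|Q(L^\T L-I)QY\|_F+\|Q(D^\T D-I)QY\|_F .
\]
By \eqref{iso}, \eqref{tail} and \eqref{var}, the root mean square of this sum is at most $(4+2\sqrt8)\sqrt{\eta/t}$.
\end{proof}

The following proposition is where partial symmetry produces a gain.

\begin{proposition}\label{prop:flat}
For $1\le t\le N$ we have $H(\DD_t,t^{-1/2})\le C\,tN(t/N)^{1/3}$.
\end{proposition}

\begin{proof}
Let $\mathbf B_t=\{Y\in\DD_t:\|Y\|_F\le t^{-1/2}\}$. Take $Y,Y'\in\mathbf B_t$ and put $\Delta=Y-Y'$. Given four independent sketches $L,D,L',D'$, let $Z=(L-RD)Y$ and $Z'=(L'-R'D')Y'$ be the residuals from Lemma~\ref{lem:sketch}. Expanding the identity
\[
(L-RD)\Delta(L'-R'D')^\T=Z(L'-R'D')^\T-(L-RD)Z'^\T
\]
gives
\begin{equation}\label{cur}
\begin{split}
\|L\Delta L'^\T\|_F\le{}&\|D\Delta L'^\T\|_F+\|L\Delta D'^\T\|_F+\|D\Delta D'^\T\|_F\\
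&+\|ZL'^\T\|_F+\|ZD'^\T\|_F+\|Z'L^\T\|_F+\|Z'D^\T\|_F .
\end{split}
\end{equation}
Each term in the second line involves only one of $Y,Y'$. By \eqref{iso} and Lemma~\ref{lem:sketch}, its expectation is at most $10\sqrt{\eta/t}$.

Let $D_i=A_i\otimes B_i$, $1\le i\le4$, be independent sketches in which all factors are Gaussian. We first use \eqref{cur} with $L=L'=I$, $D=D_1$ and $D'=D_2$. This bounds $\|\Delta\|_F$ in terms of $\|D_1\Delta\|_F$, $\|D_2\Delta\|_F$ and $\|D_1\Delta D_2^\T\|_F$. Since $\Delta_{ij,k\ell}=\Delta_{i\ell,kj}$, the matrices $(A\otimes B)\Delta$ and $(A\otimes I)\Delta(I\otimes B)^\T$ have the same entries in a different order. Thus
\[
\|D_i\Delta\|_F=\|(A_i\otimes I)\Delta(I\otimes B_i)^\T\|_F,\qquad i=1,2 .
\]
We may therefore use \eqref{cur} twice more, with $L=A_i\otimes I$, $L'=I\otimes B_i$, $D=D_3$ and $D'=D_4$. The three inequalities together give
\begin{equation}\label{embed}
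\|Y-Y'\|_F\le|\Phi(Y)-\Phi(Y')|+e(Y)+e(Y').
\end{equation}
Here $\Phi$ is the linear map that sends $Y$ to the list of seven matrices
\[
D_1YD_2^\T,\qquad D_3Y(I\otimes B_i)^\T,\quad(A_i\otimes I)YD_4^\T,\quad D_3YD_4^\T\qquad(i=1,2),
\]
and $|\cdot|$ is the sum of their Frobenius norms. The quantity $e(Y)$ is the sum of the twelve residual terms obtained by putting $Y$ in either role. We have $\E|\Phi(Y)|\le7t^{-1/2}$ and $\E e(Y)\le120\sqrt{\eta/t}$. Fix $\eta=3840^{-2}$. The target space of $\Phi$ has dimension
\[
m\le7pq\max\{pb,aq,pq\}\le C\,tN(t/N)^{1/3}.
\]

Let $\mathcal N\subset\mathbf B_t$ be $\frac12t^{-1/2}$-separated. By Markov's inequality, each $Y\in\mathcal N$ satisfies both $|\Phi(Y)|\le28t^{-1/2}$ and $e(Y)\le\frac18t^{-1/2}$ with probability at least $1/2$. Hence some realization of the sketches makes this true for at least half of $\mathcal N$. By \eqref{embed}, the images of these points are $\frac14t^{-1/2}$-separated. The volume bound yields
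\begin{equation}\label{local}
\log|\mathcal N|\le\log(2\cdot225^m)\le C\,tN(t/N)^{1/3}.
\end{equation}

Finally, let $1\le s\le t$ and $Y_0\in\DD_t$. If $Y\in\DD_t$ is within $2s^{-1/2}$ of $Y_0$, then $(Y-Y_0)/2\in\mathbf B_s$. By \eqref{local} with $s$ in place of $t$, a maximal $s^{-1/2}$-separated set of such $Y$ has at most $\exp(CsN(s/N)^{1/3})$ points. So a $2s^{-1/2}$-net in $\DD_t$ can be refined to an $s^{-1/2}$-net at the cost of this factor. Start from the net $\{0\}$ at the value $s=4^{-j}t\in[1,4)$, and refine until $s=t$. The exponents form a geometric series.
\end{proof}

Positive semidefiniteness now lets us remove the conditions on the partial traces.

\begin{theorem}\label{thm:cover}
For $1\le r\le N$ we have $H(\KK,r^{-1/2})\le C\,rN(r/N)^{1/8}$.
\end{theorem}

\begin{proof}
Put $\theta=(r/N)^{1/7}$, $t=r/\theta$ and $k=\theta r$. Then $r\le t\le N$, $kt=r^2$ and $tN(t/N)^{1/3}=\theta rN$.

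Let $X\in\KK$. Choose $\Pi\in\mathcal P_t$ with $\Pi X\Pi\in\DD_t$. Choose $Y\in\DD_t$ in the net of Proposition~\ref{prop:flat} with $\|\Pi X\Pi-Y\|_F\le t^{-1/2}$. Let $P$ be the orthogonal projection onto the span of the range of $I-\Pi$ and the eigenvectors of $Y$ whose eigenvalues exceed $1/t$ in absolute value. Since $\log|\mathcal P_t|\le C(tN)^{2/3}\le C\theta rN$, there are at most $e^{C\theta rN}$ possibilities for $P$. With $P'=I-P$ we have
\[
\rank(P)\le4N(t/N)^{1/3}+t\le5\theta N,\qquad \|P'XP'\|_F\le t^{-1/2}+\|P'YP'\|_F\le2t^{-1/2}.
\]

Write $X=X_1+X_2$, where $X_1$ is the spectral part with eigenvalues above $1/k$. Then $\rank(X_1)\le k$ and $\|X_2\|_F\le k^{-1/2}$. Since $0\preceq X_2\preceq X$, we have $\|P'X_2P'\|_F\le2t^{-1/2}$. The Cauchy--Schwarz inequality gives
\[
\|PX_2P'\|_F^2=\big(X_2^{1/2}PX_2^{1/2}\big)\bullet\big(X_2^{1/2}P'X_2^{1/2}\big)\le\|PX_2P\|_F\,\|P'X_2P'\|_F\le\frac{2}{\sqrt{kt}}=\frac2r .
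\]
Thus $X$ is within $(2+2\sqrt2)r^{-1/2}$ of $X_1+PX_2P$.

By Lemma~\ref{lem:net}, $X_1$ is within $\sqrt{2/r}$ of one of $\exp(C\theta rN\log(2/\theta))$ matrices. For a given $P$, the bound \eqref{ball} on the range of $P$ puts $PX_2P$ within $r^{-1/2}$ of one of $e^{C\theta rN}$ matrices. Altogether,
\[
H(\KK,8r^{-1/2})\le C\,rN\,\theta\log(2/\theta)\le C\,rN(r/N)^{1/8}.
\]
If $64r\le N$, apply this with $64r$ in place of $r$. Otherwise the claim follows from \eqref{ball}.
\end{proof}

\section{The Semidefinite Programming Relaxation}

Call a random $N\times N$ matrix $G$ \emph{$\kappa$-subgaussian} if $\E e^{G\bullet Z}\le e^{\kappa^2\|Z\|_F^2/2}$ for all $Z$. Symmetrization is an orthogonal projection, so the matrix $F$ of a random instance is $K$-subgaussian. For a fixed orthogonal projection $P$, a union bound over a $\frac14$-net of the unit sphere in its range gives
\begin{equation}\label{op}
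\mathbb P\big(\|PGP\|>C\kappa(\sqrt{\rank(P)}+s)\big)\le2e^{-s^2},\qquad s\ge0.
\end{equation}
We first turn covering numbers into a bound on the objective function.

\begin{lemma}\label{lem:chain}
Let $1\le k\le N$, $M\ge1$ and $0<u\le1$. Let $\mathbf A$ be a set of matrices of rank at most $k$ and Frobenius norm at most $1$, such that $H(\mathbf A,r^{-1/2})\le MrN(r/N)^{1/8}$ for $1\le r\le N$. If $G$ is $\kappa$-subgaussian, then with probability at least $1-4e^{-u^2N}$,
\[
\sup_{Z\in\mathbf A}|G\bullet Z|\le C\kappa\sqrt N\,\big(\sqrt M\,(k/N)^{1/18}+u\big).
\]
\end{lemma}

\begin{proof}
Let $r=N(k/N)^{8/9}$, and take a $2r^{-1/2}$-net $\mathcal N\subset\mathbf A$ with $\log|\mathcal N|\le H(\mathbf A,r^{-1/2})$. Dudley's inequality \cite[Theorem 8.1.6]{V} shows that, with probability at least $1-2e^{-u^2N}$,
\[
\max_{Z\in\mathcal N}|G\bullet Z|\le C\kappa\Big(\int_0^1\sqrt{H(\mathcal N\cup\{0\},\varepsilon)}\,d\varepsilon+u\sqrt N\Big).
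\]
We bound the integrand through $|\mathcal N|$ for $\varepsilon<r^{-1/2}$, and through the hypothesis for larger $\varepsilon$. The integral is then at most $C\sqrt{MN}(r/N)^{1/16}=C\sqrt{MN}(k/N)^{1/18}$. A matrix in $\mathbf A$ differs from its nearest point of $\mathcal N$ by a matrix of rank at most $2k$, whose nuclear norm is at most $2\sqrt{2k/r}=\sqrt8\,(k/N)^{1/18}$. It remains to use $\|G\|\le C\kappa\sqrt N$ from \eqref{op}.
\end{proof}

We also need a lower bound on the optimal value. It is essentially that of \cite{HSS,BGL}, and we include a proof to obtain the probability estimate. Let $\Sigma=\E\,x^{\otimes d}(x^{\otimes d})^\T$, where $x$ is uniform on the unit sphere. This matrix is feasible for \eqref{sdr}. If $g$ is a standard normal vector and $w\in\SI$, then the Hermite component of degree $d$ of $w^\T g^{\otimes d}$ has second moment $d!\|w\|^2$. Dividing by $\E\|g\|^{2d}$ gives
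\begin{equation}\label{sigma}
\Sigma\succeq\frac{d!}{n(n+2)\cdots(n+2d-2)}\,I_\SI=\frac{1-o(1)}{\dim\SI}\,I_\SI .
\end{equation}

\begin{lemma}\label{lem:value}
For a random instance, the optimal value of \eqref{sdr} is at least $c\sqrt N$ with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
Let $F^\circ\in\LL$ be obtained from $F$ by setting to zero all entries whose $2d$ indices are not distinct. Then $\tr(F^\circ)=0$, and $F^\circ$ is $K$-subgaussian. Also $\tr(FF^\circ)=\|F^\circ\|_F^2$ is a sum of $\binom n{2d}$ independent nonnegative variables with mean one and bounded second moment. Hence, with probability at least $1-e^{-cN}$, we have $\|F^\circ\|\le C\sqrt N$ and $\tr(FF^\circ)\ge cN^2$. By \eqref{sigma}, the matrix $\Sigma+c_1N^{-3/2}F^\circ$ is then feasible for a small constant $c_1>0$. Its value is at least $c\sqrt N+\tr(F\Sigma)$. Since $\|\Sigma\|_F\le1$, the last term is at least $-\frac c2\sqrt N$ except with probability exponentially small in $N$.
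\end{proof}

We can now answer the question in the introduction.

\begin{theorem}\label{thm:sdr}
Consider \eqref{sdr} for a random instance.
\begin{enumerate}
\item[(i)] Let $1\le k\le N$. With probability at least $1-4\exp(-N^{8/9}k^{1/9})$, every feasible $X$ of rank at most $k$ satisfies $\tr(FX)\le C\sqrt N\,(k/N)^{1/18}$.
\item[(ii)] For each $\gamma\in(0,1]$ there is $c=c(d,K,\gamma)>0$ such that, with probability at least $1-e^{-cN}$, every feasible $X$ attaining at least $\gamma$ times the optimal value has at least $cN$ eigenvalues larger than $c/N$.
\end{enumerate}
In particular, with probability at least $1-e^{-cn^d}$, every optimal solution $X^*$ satisfies
\[
cn^d\le\rank(X^*)\le n^d .
\]
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:cover} and Lemma~\ref{lem:chain} with $u=(k/N)^{1/18}$.

For (ii), Lemma~\ref{lem:value} allows us to assume $\tr(FX)\ge2c_1\sqrt N$, where $c_1>0$ depends on $\gamma$. The map $X\mapsto(X-I/k)_+$ is a translation followed by the projection onto a convex cone, so it is $1$-Lipschitz in the Frobenius norm. The image of $\KK$ therefore obeys the bound of Theorem~\ref{thm:cover}, and it consists of matrices of rank at most $k$. Apply Lemma~\ref{lem:chain} to this image, with $k/N$ and $u$ equal to small constants. With the required probability, $\|F\|\le C\sqrt N$ and
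\[
F\bullet(X-I/k)_+\le c_1\sqrt N\qquad\text{for all }X\in\KK .
\]
If $X$ has value at least $2c_1\sqrt N$ and eigenvalues $\lambda_i$, it follows that
\[
c_1\sqrt N\le F\bullet\big(X-(X-I/k)_+\big)\le C\sqrt N\sum_i\min\{\lambda_i,1/k\}.
\]
The sum is thus at least $c_2=c_1/C$. The eigenvalues not exceeding $c_2/(2N)$ contribute at most $c_2/2$ to it. Hence there are at least $c_2k/2$ larger ones.
\end{proof}

\section{The Nuclear Norm Penalty Problem}

In this section the instance is Gaussian and $d$ is even, which includes the quartic instances on which \eqref{nnp} was tested in \cite{JMZ}. We take $a=b=\sqrt N$. Feasible points of \eqref{nnp} may be indefinite, so Theorem~\ref{thm:cover} does not apply, and we shall have to compare leading constants.

The matrix $\E F^2$ is a partial trace of the symmetrizing projection on $2d$ factors. It is supported on $\SI$ and commutes with $U^{\otimes d}$ for every unitary $U$. By Schur's lemma,
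\[
\E F^2=\sigma^2I_\SI,\qquad \sigma^2=\binom{n+2d-1}{2d}\Big/\binom{n+d-1}{d}\sim\frac{d!}{(2d)!}\,N .
\]
We also use a result of Szwagier, Mai and Goulart \cite{SMG}, which in our normalization reads as follows: the empirical spectral distribution of $F/\sigma$ on $\SI$ converges weakly, almost surely, to the semicircle law $d\mu=\frac1{2\pi}\sqrt{4-\lambda^2}\,d\lambda$ on $[-2,2]$.

\begin{proposition}\label{prop:indef}
For each $\varepsilon>0$ there is $c=c(d,\varepsilon)>0$ such that, with probability at least $1-e^{-cN}$, every $X\in\LL$ of rank at most $cN$ satisfies
\[
\tr(FX)\le2\sigma\sqrt{\tr(X_+)\tr(X_-)}+\varepsilon\sigma\|X\|_* .
\]
\end{proposition}

\begin{proof}
Fix a small $\theta>0$ and put $t=\theta^2N$. The constants $C$ below do not depend on $\theta$. By Lemma~\ref{lem:proj}, $\log|\mathcal P_t|\le C\theta N$, and $P=I-\Pi$ has rank at most $4\theta N$ for each $\Pi\in\mathcal P_t$.

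Let $\bar F$ be the Frobenius projection of $F$ onto $\{Z:\|Z\|\le C_0\sqrt N\}$, where $C_0$ is chosen by \eqref{op} so that $\bar F=F$ with probability at least $1-2e^{-N}$. The matrices $\bar F^2$ and $\bar FP\bar F$ are $2C_0\sqrt N$-Lipschitz functions of $\mathcal T$. A real $\Lambda$-Lipschitz function $f$ of a standard normal vector satisfies $\E e^{f-\E f}\le e^{\Lambda^2/2}$ \cite[Theorem 5.5]{BLM}. So both matrices are $C\sqrt N$-subgaussian after centering.

As for their means, $\E\bar F^2\preceq\E F^2\preceq\sigma^2I$. Since $\E(v^\T Fw)^2\le1$ for unit vectors $v,w$, we have $\|\E FPF\|\le\rank(P)$. Hence, by \eqref{op},
\[
\|\E\bar FP\bar F\|\le4\theta N+2\,\E\big(\|F\|^2\mathbf 1_{\{F\ne\bar F\}}\big)\le5\theta N .
\]

Let $\mathbf A=\{Z\in\DD_t:\rank(Z)\le k\}$ with $k=\theta^{18}N$. This set satisfies the hypothesis of Lemma~\ref{lem:chain} with $M=C/\theta$: use Proposition~\ref{prop:flat} and $\DD_t\subset\DD_r$ when $r\le t$, and \eqref{ball} when $r>t$. Apply that lemma with $u=C\sqrt\theta$, apply \eqref{op} with $s=C\sqrt{\theta N}$, and take a union bound over $\mathcal P_t$. With probability at least $1-Ce^{-\theta N}$, for all $\Pi\in\mathcal P_t$ and $Z\in\mathbf A$,
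\begin{equation}\label{events}
\begin{aligned}
\|PFP\|&\le C\sqrt\theta\,\sigma,&\qquad \|PF^2P\|&\le(1+C\sqrt\theta)\sigma^2=:\tilde\sigma^2,\\
|F\bullet Z|&\le C\sqrt\theta\,\sigma,&\qquad |FPF\bullet Z|&\le C\sqrt\theta\,\sigma^2 .
\end{aligned}
\end{equation}

Now let $X\in\LL$ have rank at most $k$ and, by scaling, $\|X\|_*=1$. Choose $\Pi$ with $Z=\Pi X\Pi\in\mathbf A$, and let $J=PF\Pi$. By \eqref{events},
\[
\tr(FX)=\tr(PFPX)+F\bullet Z+2\tr(JX)\le2\tr(JX)+C\sqrt\theta\,\sigma .
\]
Put $h_\pm=\tr(PX_\pm)$ and $\ell_\pm=\tr(J^\T JX_\pm)/\tilde\sigma^2$. Since $J^\T J\preceq\tilde\sigma^2\Pi$, we have $h_\pm+\ell_\pm\le\tr(X_\pm)$. Since $\tr(J^\T JX)=FPF\bullet Z$, we have $|\ell_+-\ell_-|\le C\sqrt\theta$. Using $J=PJ$ and the Cauchy--Schwarz inequality in the first and last steps,
\begin{align*}
\tr(JX)/\tilde\sigma&\le\sqrt{h_+\ell_+}+\sqrt{h_-\ell_-}\le\sqrt{h_+\ell_-}+\sqrt{\ell_+h_-}+C\theta^{1/4}\\
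&\le\sqrt{\tr(X_+)\tr(X_-)}+C\theta^{1/4}.
\end{align*}
The claim follows when $\theta$ is small enough.
\end{proof}

\begin{theorem}\label{thm:nnp}
Let $d$ be even. There is $c=c(d)>0$ such that, for a Gaussian instance, the following holds with probability tending to one, simultaneously for all $\rho>0$. If $\rho\le1.15\,\sigma$, then \eqref{nnp} is unbounded. Otherwise, every optimal solution of \eqref{nnp} has rank at least $cn^d$.
\end{theorem}

\begin{proof}
Write $\rho=y\sigma$. On the feasible region $\|X\|_*=1+2\tr(X_-)$, so \eqref{nnp} amounts to maximizing
\[
f(X)=\tr(FX)/\sigma-2y\tr(X_-).
\]
Let $F_0=(F-\tr(F)\Sigma)/(\sigma\dim\SI)$, which lies in $\LL$ and has trace zero. By \eqref{sigma}, $\|\Sigma-I_\SI/\dim\SI\|_*\to0$. Together with the semicircle law and $\|F\|\le C\sigma$, this gives, in probability,
\[
\tr(FF_0)/\sigma\to1,\qquad\|F_0\|_*\to\frac8{3\pi},\qquad\tr\big((\Sigma+sF_0)_-\big)\to\int(1+s\lambda)_-\,d\mu .
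\]
The integral is $0$ for $s=1/2$, and is $\frac{3\sqrt3}{4\pi}-\frac13<0.1$ for $s=1$. Since $1.15\cdot\frac8{3\pi}<1$, the problem is unbounded in the direction $F_0$ when $y\le1.15$.

For $y\ge1$ let $g(y)=y-\sqrt{y^2-1}$. This function decreases to zero, and $g+1/g=2y$. By Lemma~\ref{lem:value}, some feasible $X_0\succeq0$ has $f(X_0)\ge c_0$ for all $y$, where $c_0>0$ is a constant. Fix $\varepsilon=\min\{0.01,c_0/3\}$ and $y_0\ge2$ with $g(y_0-1)\le c_0/3$, and take $c$ from Proposition~\ref{prop:indef}. If $y>1.15$ and $X$ is feasible with $\rank(X)\le cN$ and $\tau=\tr(X_-)$, then
\[
f(X)\le2\sqrt{\tau(1+\tau)}-2(y-\varepsilon)\tau+\varepsilon\le g(y-\varepsilon)+\varepsilon .
\]
The second step uses $2\sqrt{\tau(1+\tau)}\le(1+\tau)g+\tau/g$ with $g=g(y-\varepsilon)$. There are three cases.
\begin{itemize}
\item If $1.15<y\le1.5$, then $f(X)<0.61$, while $f(\Sigma+F_0)\ge0.7$.
\item If $1.5<y\le y_0$, then $f(X)<0.4$, while $f(\Sigma+F_0/2)\ge\frac12-o(1)$.
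\item If $y>y_0$, then $f(X)\le2c_0/3<f(X_0)$.
\end{itemize}
In each case $X$ is not optimal.
\end{proof}

Optimal solutions do exist when $\rho>\|F\|$, because the objective then tends to $-\infty$ as $\|X\|_*$ grows. On the other hand, any fixed parameter, such as the value $\rho=10$ used in \cite{JMZ}, makes the problem unbounded for large $n$.

\section{How Likely Is a Rank-One Solution?}

The failure probability in Theorem~\ref{thm:sdr}(ii) has the correct form, because the relaxation is exact when one coefficient of the tensor happens to be large. Exactness near rank-one data is a known phenomenon \cite{CAPT}. Here we need a neighborhood whose radius in operator norm does not depend on $n$.

\begin{proposition}
For a Gaussian instance and any $d\ge2$, the probability that \eqref{sdr} has a rank-one optimal solution lies between $e^{-Cn^d}$ and $e^{-cn^d}$.
\end{proposition}

\begin{proof}
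The upper bound follows from Theorem~\ref{thm:sdr}. For the lower bound, let $v=e_1^{\otimes d}$ and write $F=\xi vv^\T+G$, where $\xi=v^\T Fv$ is standard normal and independent of $G$. Let $\varepsilon=2^{-d-3}$. By \eqref{op}, the event $\|G\|<\varepsilon^2\xi$ has probability at least $e^{-CN}$. Assume that it occurs.

Let $x^*$ solve \eqref{pca}, with value $\lambda$, and put $z=(x^*)^{\otimes d}$. From $\xi\le\lambda\le\xi(z^\T v)^2+\varepsilon^2\xi$ we get $\|zz^\T-vv^\T\|\le\varepsilon$, and hence $\|F-\xi zz^\T\|\le2\varepsilon\xi$. Thus $Fz=\lambda z+w$ with $w\in\SI$, $w\perp z$ and $\|w\|\le2\varepsilon\xi$.

For $x=sx^*+y$ with $y\perp x^*$, expand $w^\T x^{\otimes d}=\sum_j\binom djs^{d-j}w_j(y)$, where the form $w_j$ is given by a tensor of Frobenius norm at most $\|w\|$. Here $w_0=0$, and $w_1=0$ because $x^*$ is a stationary point. For $j\ge2$, the polynomial $s^{2d-j}w_j(y)$ is a bilinear form of norm at most $\|w\|$ in the vectors $s^{d-1}y$ and $s^{d-j+1}y^{\otimes(j-1)}$. Both vectors are images of $x^{\otimes d}$ under linear contractions that vanish on $z$. Consequently there is a symmetric matrix $R$, with $Rz=0$ and $\|R\|\le2^{d+1}\|w\|$, whose quadratic form agrees with that of $zw^\T+wz^\T$ on all vectors $x^{\otimes d}$.

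The matrix $F'=F-zw^\T-wz^\T+R$ therefore satisfies $\tr(F'X)=\tr(FX)$ for $X\in\LL$. It has $F'z=\lambda z$, and its norm on $z^\perp$ is at most $(2+2^{d+2})\varepsilon\xi<\lambda$. So $zz^\T$ is optimal for \eqref{sdr}.
\end{proof}

\section{Extension to Bi-quadratic Tensor PCA}

For the maximization of $\mathcal G(x,y,x,y)$ over unit vectors $x\in\RR^n$ and $y\in\RR^m$, the relaxation in \cite{JMZ} is
\begin{equation}\label{biq}
\max\ \tr(GX)\quad\text{s.t.}\quad\tr(X)=1,\ X\text{ partial-symmetric},\ X\succeq0 .
\end{equation}
Let $G$ be the partial symmetrization of an $nm\times nm$ matrix with i.i.d.\ entries as in Definition~\ref{def:random}.

\begin{theorem}
If $n\le m\le n^2$, then parts (i) and (ii) of Theorem~\ref{thm:sdr} hold for \eqref{biq} with $N=nm$. In particular, with probability at least $1-e^{-cnm}$, every optimal solution has rank at least $cnm$.
\end{theorem}

\begin{proof}
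Theorem~\ref{thm:cover} applies with $a=n$ and $b=m$, and $G$ is $K$-subgaussian. So only Lemma~\ref{lem:value} needs to be replaced. Let $G^\circ$ retain the entries $G_{ij,k\ell}$ with $i\ne k$ and $j\ne\ell$. Then $G^\circ$ is partial-symmetric with trace zero, and $\tr(GG^\circ)$ is a sum of $\binom n2\binom m2$ independent nonnegative variables with mean one and bounded second moment. The proof of Lemma~\ref{lem:value} now applies with $G^\circ$ and $I/N$ in place of $F^\circ$ and $\Sigma$.
\end{proof}

\section{Conclusions}

The SDP relaxation of tensor PCA returns rank-one solutions on small random instances, but on large ones the rank is proportional to the size of the matrix. For Gaussian tensors with $d$ even, no choice of the nuclear norm penalty changes this. The reason is geometric: the feasible region has too few low-rank points to correlate well with a random objective. Our constants are small, and the theorems say nothing about the dimensions tested in \cite{JMZ}. We have not determined whether $\rank(X^*)/n^d$ converges, or the best exponents in Theorems~\ref{thm:cover} and \ref{thm:sdr}(i). The rank for the penalty problem with odd $d$ also remains open.

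\end{document}
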